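\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{titlesec}
\usepackage{hyperref}
\titleformat{\section}[runin]{\normalfont\bfseries}{\thesection .}{0.5em}{}
\titleformat{\subsection}[runin]{\normalfont\bfseries}{\thesubsection .}{0.5em}{}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\fl}{fl}
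\DeclareMathOperator{\lev}{lev}
\allowdisplaybreaks

\begin{document}

\title{Optimal transport graphs under exponential-tail cost noise:\\ universality and the threshold for dual uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the graph of the optimal coupling between uniform measures on $n$ and $m$ independently sampled points, with $m/n$ bounded away from $0$ and $\infty$. The cost is an arbitrary bounded function of the two points plus i.i.d.\ noise of fixed intensity, whose density has a regular exponential left tail (for instance logistic, Laplace or reflected Gumbel noise). We prove that, in total variation, the law of the weighted graph asymptotically depends neither on the cost function, nor on the sampling distributions, nor on the noise. We deduce that the dual optimizer is unique up to translation with probability $\exp\big(-\zeta(3/2)\sqrt{g^3(n+m)/(2\pi nm)}\big)+o(1)$, where $g=\gcd(n,m)$. Uniqueness therefore breaks down when $g$ is of order $n^{1/3}$. Below this threshold the rescaled graph converges to the Brownian continuum random tree. The same threshold governs uniqueness of prices in a Stackelberg-Cournot-Nash game with uniform types and a uniform target.
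\end{abstract}

\section{Introduction.}

The dual optimizers of a transport problem are the prices that support an optimal allocation, and it matters in applications whether they are determined by the data. For marginals with suitably connected supports and regular costs they are unique up to translation, see \cite{SHM,Ford}. For finitely supported marginals, Acciaio and Neumann \cite{AN} consider the bipartite graph $G$ of all pairs used by some optimal coupling, and show that uniqueness is equivalent to connectivity of $G$. This leads to the question of when $G$ is in fact connected. Consider uniform marginals on $n$ and $m$ points, and let $g=\gcd(n,m)$. Supply and demand are equal in each component, so there are at most $g$ components. The bound is attained by the quadratic cost on the line, and by generic costs when $n$ divides $m$. For other costs and other values of $g>1$, the criterion does not tell us what to expect.

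We answer this question for costs that contain noise. The points $\theta_x$ and $\theta_y$ are sampled independently from two distributions $\alpha$ and $\beta$, and
\[
c(x,y)=c_0(\theta_x,\theta_y)+\eps Z_{xy}.
\]
Here $c_0$ is any bounded measurable function, and $\eps>0$ is fixed but may be arbitrarily small. The $Z_{xy}$ are i.i.d.\ with a regular exponential left tail, in the sense of assumption (A2) below. The sizes $n,m$ tend to infinity with $m/n$ bounded above and below. All results described in this introduction refer to this setting. The rigorous literature on independent random costs is mostly about the assignment problem, see \cite{Aldous01,Mordant} and the references there, where $G$ is a matching. Spanning trees attached to that problem are studied in \cite{CSS}, and Gumbel perturbations of a given cost are used in machine learning \cite{Mena}. We know of no earlier result on the probability that $G$ is connected in large random instances.

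Our first and main result is that the graph forgets the cost. Up to an error that vanishes in total variation, the matrix of the optimal coupling has an explicit law that depends only on $n$ and $m$ (Theorem~\ref{thm:univ}). Thus no test based on the weighted graph alone can distinguish a slightly perturbed quadratic cost from pure noise. The cost only affects how the sampled points are placed on the vertices, and this placement is governed by the entropic optimal coupling with parameter $\eps$.

Our second result is the threshold for uniqueness (Theorem~\ref{thm:threshold}):
\begin{equation}\label{eq:lambda}
\PP(\text{the dual optimizer is unique})=e^{-\lambda}+o(1),\qquad
\lambda:=\zeta(3/2)\sqrt{\frac{g^3(n+m)}{2\pi nm}}.
\end{equation}
So uniqueness holds with high probability if $g\ll n^{1/3}$, and fails with high probability if $g\gg n^{1/3}$. In the critical window, the dimension of the set of dual optimizers is asymptotically Poisson with mean $\lambda$. For $g\ll n^{1/3}$ we also identify the shape of $G$: after an explicit rescaling it converges to the Brownian continuum random tree (Theorem~\ref{thm:crt}). Finally, we apply \eqref{eq:lambda} to the Stackelberg-Cournot-Nash game of \cite{AN}.

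The proofs use several known ideas. Conditioning on the optimal basis goes back to Dyer, Frieze and McDiarmid \cite{DFM}. Mordant \cite{Mordant} changes variables from costs to dual potentials in the uniform assignment problem and compares the result with a reference law. Our reference law comes from the weighted plane trees counted by Kochetkov \cite{Koch} and encoded by permutations by Lu and Song \cite{LS}. Gaussian chaos built from the singular values of an entropic coupling appears in \cite{HLP}. The new step is the proof that the likelihood ratio between the model and the reference law, averaged over everything except the tree, tends to one. Its Gaussian approximation is a product of $2\times2$ determinants which involve all distances in the tree. We do not compute these determinants. Instead, we use the fact that the likelihood ratio has mean one for \emph{every} cost. For a suitable auxiliary cost, this forces each determinant to converge to one.\\

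\noindent{\bf Organization of the paper.} Section~\ref{sec:prelim} contains the model and background material. Section~\ref{sec:ref} introduces the reference tree and bounds its volume growth. Universality is proved in Section~\ref{sec:univ}. The threshold and the scaling limit are derived in Section~\ref{sec:conn}, and the game is treated in Section~\ref{sec:game}.

\section{Preliminaries.}\label{sec:prelim}
We first attach a spanning tree to a transport problem, and then specify the random costs.

\subsection{Finite Optimal Transport.}
Let $\X$ and $\Y$ be disjoint sets with $n$ and $m$ elements, and let $\mu,\nu$ be the uniform probability measures on them. Set $V=\X\cup\Y$ and $p=n+m$. For $c:\X\times\Y\to\RR$, a \emph{primal optimizer} minimizes $\int c\,d\gamma$ over the couplings $\gamma$ of $\mu$ and $\nu$. A pair $(\varphi,\psi)$ is \emph{feasible} if $\varphi(x)+\psi(y)\le c(x,y)$ for all $x,y$. A \emph{dual optimizer} maximizes $\int\varphi\,d\mu+\int\psi\,d\nu$ over feasible pairs. A coupling and a feasible pair are both optimal if and only if they are \emph{complementary}, that is, $\varphi(x)+\psi(y)=c(x,y)$ whenever $\gamma(x,y)>0$. We identify $(\varphi,\psi)$ with its translates $(\varphi+t,\psi-t)$.

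The graph $G$ has vertex set $V$, and $[x,y]$ is an edge if $\gamma(x,y)>0$ for some primal optimizer. Let $N$ be its number of components.

\begin{prop}[cf.\ \cite{AN}, Section 3]\label{prop:dim}
The set of dual optimizers has dimension $N-1$. In particular, the dual optimizer is unique if and only if $G$ is connected.
\end{prop}

Indeed, two dual optimizers differ by a translation on each component. By strict complementarity \cite{GT}, some dual optimizer satisfies all constraints outside $G$ strictly, and near it the $N$ translations can be chosen freely.

To work with trees rather than forests, we perturb the marginals. Let $w=\mu$ on $\X$ and $w=-\nu$ on $\Y$, and write $w(U)=\sum_{z\in U}w(z)$. Fix probability vectors $\mu',\nu'$ such that the corresponding $w'$ satisfies
\begin{equation}\label{eq:pert}
\sum_{z\in V}|w'(z)-w(z)|<\frac1{2nm},\qquad w'(U)\ne0\quad\text{for }\emptyset\neq U\subsetneq V.
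\end{equation}
Let $T$ be a spanning tree of the complete bipartite graph on $\X\cup\Y$. For an edge $[x,y]$ of $T$, let $U$ be the component of $x$ after removal of this edge. We call $w'(U)$ the \emph{flow} of the edge and set $\gamma^T(x,y)=w(U)$. With $\gamma^T=0$ outside $T$, this is the only real matrix supported on $T$ with marginals $\mu,\nu$. We call $T$ \emph{admissible} if all its flows are positive. We call it \emph{dual feasible} if the pair determined by $\varphi(x)+\psi(y)=c(x,y)$ on its edges is feasible.

\begin{lemma}\label{lem:tree}
Suppose that the alternating sum of $c$ along every cycle is non-zero. Then exactly one admissible tree $T(c)$ is dual feasible, and $\gamma^*=\gamma^{T(c)}$ is the unique primal optimizer. The edges of $G$ are the edges of $T(c)$ whose flow exceeds $1/(2nm)$.
\end{lemma}

\begin{proof}
The constraints that a feasible pair satisfies with equality form a forest, and a forest supports at most one matrix with given marginals. So the primal optimizer is unique for any marginals. For $\mu',\nu'$, each component $U$ of its graph has $w'(U)=0$, hence this graph is an admissible spanning tree $T$. By complementarity, it is the only one that is dual feasible. Each $w(U)$ is a multiple of $1/(nm)$. Thus \eqref{eq:pert} gives $\gamma^T\ge0$, with strict inequality exactly where the flow exceeds $1/(2nm)$. Finally, $\gamma^T$ is complementary to the pair determined by $T$.
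\end{proof}

\subsection{The Random Model.}
Let $\alpha,\beta$ be probability measures on Polish spaces $A,B$, let $c_0:A\times B\to\RR$ be measurable, and let $\eps>0$. Take independent random variables $\theta_x\sim\alpha$, $\theta_y\sim\beta$ and $Z_{xy}$, for $x\in\X$, $y\in\Y$, and set $c(x,y)=c_0(\theta_x,\theta_y)+\eps Z_{xy}$. We assume:
\begin{itemize}
\item[(A1)] $|c_0|\le M\eps$, where $M\ge1$;
\item[(A2)] the $Z_{xy}$ have a common density, which equals $h_0e^{t}(1+O(e^{\delta t}))$ as $t\to-\infty$, for some $h_0>0$ and $\delta\in(1/2,1]$;
\item[(A3)] $1/\kappa\le m/n\le\kappa$.
\end{itemize}
All limits are taken as $p\to\infty$, with $M$, $\kappa$ and the law of the noise fixed. The data $\alpha,\beta,c_0,\eps$ may depend on $p$, while constants denoted by $C$ do not. Assumption (A2) holds for the logistic and Laplace laws. It also holds when $e^{Z_{xy}}$ is standard exponential, which we call \emph{Gumbel noise}. Since the noise has a density, Lemma~\ref{lem:tree} applies almost surely.

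\subsection{Entropic Regularization.}
Let $\gamma^\eps$ minimize $\int c_0\,d\gamma+\eps H(\gamma\,|\,\alpha\otimes\beta)$ over the couplings of $\alpha$ and $\beta$, where $H$ is the relative entropy. Its density has the form
\[
K(a,b)=\exp\big((\varphi^\eps(a)+\psi^\eps(b)-c_0(a,b))/\eps\big),
\]
and the potentials can be chosen so that
\begin{equation}\label{eq:stoch}
\int K(a,b)\,\beta(db)=1\ \text{ for all }a,\qquad\int K(a,b)\,\alpha(da)=1\ \text{ for all }b;
\end{equation}
see \cite[Sections 1--2]{NW}. By \eqref{eq:stoch} and (A1), the oscillation of $\psi^\eps$ is at most $2M\eps$, and therefore $e^{-4M}\le K\le e^{4M}$. With $\rho=1-e^{-4M}$ we can thus write
\begin{equation}\label{eq:doeblin}
K=(1-\rho)+\rho K',
\end{equation}
where $K'\ge0$ satisfies \eqref{eq:stoch}. It follows that $\bar K=K-1$ has a singular value decomposition
\begin{equation}\label{eq:svd}
\bar K(a,b)=\sum_j s_jf_j(a)h_j(b)\ \text{ in }L^2(\alpha\otimes\beta),\qquad 0<s_j\le\rho,\qquad\sum_js_j^2\le e^{4M},
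\end{equation}
with orthonormal families $(f_j)$ and $(h_j)$ of centered functions.

Set $\tilde c(x,y)=Z_{xy}-\log K(\theta_x,\theta_y)$. Then $c(x,y)=\varphi^\eps(\theta_x)+\psi^\eps(\theta_y)+\eps\tilde c(x,y)$, so that $T(c)=T(\tilde c)$.

\section{A Reference Tree.}\label{sec:ref}
We write $d_z$ for the degree of $z$ in a tree $T$, $\dist$ for the graph distance, and $\mathcal B(z,r)$ for the set of vertices within distance $r$ of $z$.

\subsection{Change of Measure.}
We define a reference law $\QQ$ as follows. An admissible tree $T$ has probability
\begin{equation}\label{eq:Q}
\QQ(T)=\frac{1}{(p-2)!}\prod_{z\in V}(d_z-1)!.
\end{equation}
Given $T$, the vector $\theta$ has density $\prod_{[x,y]\in T}K(\theta_x,\theta_y)$ with respect to $\alpha^{\otimes n}\otimes\beta^{\otimes m}$. By \eqref{eq:stoch}, this is a Markov chain indexed by $T$ in which every edge has law $\gamma^\eps$. Given $T$ and $\theta$, let $\Gamma_z$, $z\in V$, be independent Gamma variables with shape $d_z$ and scale one. Put
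\[
\Gamma_\X=\sum_{x\in\X}\Gamma_x,\qquad u_x=\Gamma_x/\Gamma_\X,\qquad v_y=\Gamma_y.
\]
The law \eqref{eq:Q} of the tree does not involve $K$.

\begin{lemma}\label{lem:density}
The weights \eqref{eq:Q} sum to one. Let $K$ be any positive bounded kernel satisfying \eqref{eq:stoch}, and let the noise be Gumbel. Let $(\varphi,\psi)$ be the pair determined by $T(\tilde c)$ for the cost $\tilde c$, normalized by $\sum_xe^{\varphi(x)}=1$. Then the law of $(T(\tilde c),\theta,e^\varphi,e^\psi)$ has density $e^{-R}$ with respect to the $\QQ$-law of $(T,\theta,u,v)$, where
\[
R=\sum_{x\in\X,\,y\in\Y}\bar K(\theta_x,\theta_y)\,u_xv_y.
\]
\end{lemma}

\begin{proof}
Fix $\theta$ and an admissible tree $T$, and write $K_{xy}=K(\theta_x,\theta_y)$. The variable $\tilde c(x,y)$ has survival function $\exp(-K_{xy}e^t)$ and density $K_{xy}e^t\exp(-K_{xy}e^t)$. Normalize $\varphi$ for the moment to vanish at one vertex. The linear map from $(\varphi,\psi)$ to the costs on $T$ then has determinant $\pm1$. So, on the event that $T$ is dual feasible, the pair has density
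\[
\prod_{[x,y]\in T}K_{xy}e^{\varphi(x)+\psi(y)}\cdot\exp\Big(-\sum_{x,y}K_{xy}e^{\varphi(x)+\psi(y)}\Big).
\]
Substitute $u_x=e^{\varphi(x)}/\sum_{x'}e^{\varphi(x')}$ and $v_y=e^{\psi(y)}\sum_{x'}e^{\varphi(x')}$. Lebesgue measure becomes $du\,dv/(\prod_xu_x\prod_yv_y)$, where $du$ refers to $n-1$ coordinates of the simplex. The density becomes
\[
e^{-R}\prod_{[x,y]\in T}K_{xy}\ \prod_xu_x^{d_x-1}\ \prod_yv_y^{d_y-1}e^{-v_y}.
\]
Since $\sum_xd_x=p-1$, the last two products equal $\QQ(T)$ times the Dirichlet density of $u$ times the Gamma densities of the $v_y$. Taking $K\equiv1$ shows that the weights sum to one.
\end{proof}

\subsection{Encoding by a Walk.}
The normalization of \eqref{eq:Q} is the count of weighted plane trees in \cite[Theorem 2]{Koch}. The next lemma is a version of the permutation encoding of \cite{LS}. We prove it in the form that we need.

Let $\sigma=(z_1,\ldots,z_p)$ be an ordering of $V$, extended periodically. Define the $p$-periodic walk $S$ by $S_0=0$ and $S_i-S_{i-1}=w(z_i)$. For $k+2\le l\le k+p$, the \emph{width} of $(k,l)$ is
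\[
\min_{k<i<l}S_i-\max(S_k,S_l).
\]
A pair of positive width, considered modulo $p$, is a \emph{chord}. In this case $z_{k+1}\in\X$ and $z_l\in\Y$, and we identify the chord with the edge $[z_{k+1},z_l]$. A chord with $S_k=S_l$ is an \emph{arch}. Each $x=z_{k+1}$ lies on exactly one chord with $S_l\le S_k$, given by the first such time $l>k$. Likewise, each $y=z_l$ lies on exactly one chord with $S_k\le S_l$. Hence
\begin{equation}\label{eq:chords}
\#\text{chords}=p-\#\text{arches}.
\end{equation}
The same definitions and \eqref{eq:chords} apply to the walk $S'$ built from $w'$.

Now root an admissible tree at an edge $[x_0,y_0]$, which we regard as the parent edge of both its ends. Order the $d_z-1$ children of each vertex $z$, and let $\fl(z)$ be the flow of its parent edge. Define words recursively by
\[
\sigma(x)=x\,\sigma(y_1)\cdots\sigma(y_j),\qquad\sigma(y)=\sigma(x_1)\cdots\sigma(x_j)\,y,
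\]
where the $y_i$, respectively the $x_i$, are the ordered children.

\begin{lemma}\label{lem:walk}
\begin{itemize}
\item[(i)] As the admissible tree, the root edge and the orders vary, the cyclic rotations of $\sigma(x_0)\sigma(y_0)$ list every ordering of $V$ exactly once. The chords of $S'$ are the edges of the tree.
\item[(ii)] If $\sigma$ is uniformly distributed, this tree $T$ has law \eqref{eq:Q}. The number of components of the graph of $\gamma^T$ is the number of arches of $S$.
\end{itemize}
\end{lemma}

\begin{proof}
(i): The following holds by induction. The word $\sigma(x)$ has $w'$-weight $\fl(x)$, and its non-empty prefixes have weight at least $\fl(x)$. The word $\sigma(y)$ has weight $-\fl(y)$, and its proper prefixes have non-negative weight.

Let $x=z_{k+1}$ and $y=z_l$ be adjacent in the tree. If $y$ is a child of $x$, these properties give $S'_l>S'_k$ and $\min_{k<i<l}S'_i=S'_l+\fl(y)$. If $x$ is a child of $y$, or $[x,y]$ is the root edge, they give $S'_l\le S'_k$ and $\min_{k<i<l}S'_i=S'_k+\fl(x)$. So every edge is a chord of $S'$, and its width equals its flow. The root edge is an arch, so by \eqref{eq:chords} there are no other chords.

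The word determines the root edge and the orders. Moreover $S'_i>0$ for $0<i<p$, so it can be recovered from any of its rotations. Thus $T$ produces $p(p-1)\prod_z(d_z-1)!=p!\,\QQ(T)$ distinct orderings, and different trees produce different ones. By Lemma~\ref{lem:density}, these numbers add up to $p!$.

(ii): The first claim follows from this count. The widths for $S$ are multiples of $1/(nm)$ and differ from those for $S'$ by less than $1/(2nm)$. So the chords of $S$ are the edges with flow greater than $1/(2nm)$, which are those where $\gamma^T>0$. They form a forest on $p$ vertices, and \eqref{eq:chords} gives its number of components.
\end{proof}

By the \emph{free walk} we mean the random walk with i.i.d.\ steps equal to $p/n$ with probability $n/p$, and to $-p/m$ otherwise. Its steps are centered and bounded by $1+\kappa$, and their variance is $p^2/(nm)\ge4$. For uniform $\sigma$, the walk $(pS_i)_{0\le i\le p}$ is the free walk conditioned to vanish at time $p$. This event has probability of order $p^{-1/2}$.

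\subsection{Volume Growth.}
We call a tree \emph{good} if $|\mathcal B(z,r)|\le r^2\log^2p$ for all $z\in V$ and all integers $r\ge1$.

\begin{lemma}\label{lem:volume}
Assume (A3). Then $\QQ(T\text{ is not good})=O(p^{-j})$ for every $j$, and
\[
\EE_\QQ\sum_{z\in V}|\mathcal B(z,r)|^2\le Cp\,r^5\qquad\text{for all }r\ge1.
\]
\end{lemma}

\begin{proof}
Rotate $\sigma$ so that $S'_0$ is the minimum of $S'$. Then all chords lie in $[0,p]$. If $z_i$ and $z_j$ are adjacent and $i<j$, then $S'_t\ge S'_j$ for $i\le t\le j$, and $S'_{j-1}>S'_{i-1}$. In particular $0\le S'_i-S'_j\le C/p$. Now take a path of length at most $r$ from $z_i$ to any $z_j$. The values of $S'$ at its vertices are within $Cr/p$ of $S_i'$, and the intervals spanned by its edges cover the interval between $i$ and $j$. Therefore, with $L=C_1r$ for a suitable constant $C_1\ge1$, we have $|\mathcal B(z_i,r)|\le U_i^++U_i^-$, where
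\[
U_i^\pm=\#\Big\{0\le t<p:\ p(S_{i\pm t}-S_i)\le L,\ \ \min_{0\le t'\le t}p(S_{i\pm t'}-S_i)\ge-L\Big\}.
\]
This bound is invariant under rotations, so we may again take $\sigma$ uniform. It suffices to treat $U=U_0^+$, since the argument for $U_0^-$ is the same with the signs of the steps reversed.

By the Berry-Esseen theorem, there is an integer $t_0\le CL^2$ such that the free walk falls by more than $2L$ in $t_0$ steps with probability at least $1/4$. Apply the strong Markov property at the visits to $[-L,L]$ numbered $1,t_0+1,2t_0+1,\ldots$. This gives $\PP(U>jt_0)\le(3/4)^j$ for the free walk. After conditioning,
\[
\QQ(U>tL^2)\le C\sqrt p\,e^{-t/C}.
\]
A union bound over $i$ and $r\le p$ proves the first claim. We also obtain $\EE_\QQ U^4\le CL^8\log^4p$.

The first $\lfloor p/2\rfloor$ steps of the conditioned walk have a bounded density with respect to those of the free walk, because the point probabilities of the sum of the remaining steps are $O(p^{-1/2})$. So the contribution of the times $t\le p/2$ to $U$ has second moment at most $CL^4$. Later times contribute only if the walk stays at or above $-L$ until time $\lfloor p/2\rfloor$. This has probability at most $CL/\sqrt p$, by optional stopping for the free walk and its square at the exit from $[-L,\sqrt p\,]$. By the Cauchy-Schwarz inequality, their contribution has second moment at most $CL^{9/2}p^{-1/4}\log^2p\le CL^5$.
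\end{proof}

\section{Universality.}\label{sec:univ}
We now show that the factor $e^{-R}$ has asymptotically no effect on the tree.

\begin{theorem}\label{thm:univ}
Assume (A1)--(A3). Then:
\begin{itemize}
\item[(i)] $\sum_T|\PP(T(c)=T)-\QQ(T)|\to0$. In particular, the total variation distance between the law of $\gamma^*$ and the law of $\gamma^T$ under \eqref{eq:Q} tends to zero.
\item[(ii)] If $\mathcal A_p$ are measurable sets with $\QQ((T,\theta)\in\mathcal A_p)\to0$, then $\PP((T(c),\theta)\in\mathcal A_p)\to0$.
\end{itemize}
\end{theorem}

\begin{proof}
In Steps 1--4 we work under $\QQ$, and $\EE_T$ denotes expectation given $T$. We write $\tilde O(\cdot)$ for bounds that hold up to a power of $\log p$. Set
\[
R_0=\frac{\Gamma_\X}{p-1}\,R=\frac1{p-1}\sum_{x,y}\Gamma_x\Gamma_y\bar K(\theta_x,\theta_y).
\]
Given $T$, the variable $\Gamma_\X$ is Gamma with shape $p-1$, and it is independent of $(\theta,u,v)$. Hence
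\begin{equation}\label{eq:bq}
\EE_TR_0^q=b_q\,\EE_TR^q,\qquad b_q=\prod_{i=0}^{q-1}\Big(1+\frac i{p-1}\Big).
\end{equation}

\emph{Step 1: A Gaussian counterpart of $R_0$.}\\
For $I,J\in\{\X,\Y\}$ define the polynomials
\begin{align*}
D_{IJ}(s)&=1_{\{I=J\}}+\frac1{p-1}\sum_{z\in I,\,z'\in J}d_zd_{z'}\,s^{\dist(z,z')},\\
\Delta_T(s)&=\big(1+sD_{\X\Y}(s)\big)^2-s^2D_{\X\X}(s)D_{\Y\Y}(s).
\end{align*}
The coefficient of $s^r$ in the sum over $z,z'$ is at most $2\sum_z|\mathcal B(z,r+1)|^2$. Lemma~\ref{lem:volume} therefore gives
\begin{equation}\label{eq:tight}
\sup_p\EE_\QQ D_{IJ}(s)<\infty\qquad\text{for every }s\in[0,1).
\end{equation}
Since $D_{\X\Y}$ has no constant term, $D_{\X\Y}(s)\le(s/\rho)D_{\X\Y}(\rho)$ on $[0,\rho]$, and $\Delta_T(s)-1$ is divisible by $s^2$.

By \eqref{eq:svd}, one step of the Markov chain maps $f_j$ to $s_jh_j$ and $h_j$ to $s_jf_j$. Also $\EE_T\Gamma_z\Gamma_{z'}=d_zd_{z'}+d_z1_{\{z=z'\}}$. So, given $T$, the vectors
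\[
(p-1)^{-1/2}\Big(\sum_x\Gamma_xf_j(\theta_x),\ \sum_y\Gamma_yh_j(\theta_y)\Big)
\]
are centered and uncorrelated for different $j$, with covariance matrices $(D_{IJ}(s_j))_{I,J}$. Let $(\xi_j,\eta_j)$ be independent centered Gaussian vectors with these covariances, and set $W_T=\sum_js_j\xi_j\eta_j$. A Gaussian integral gives
\begin{equation}\label{eq:gauss}
\EE e^{-\tau s_j\xi_j\eta_j}=F_j(\tau)^{-1/2},\qquad F_j(\tau)=\big(1+\tau s_jD_{\X\Y}(s_j)\big)^2-\tau^2s_j^2D_{\X\X}(s_j)D_{\Y\Y}(s_j),
\end{equation}
on the interval around zero where $F_j>0$. The function $F_j$ is concave, with $F_j(0)=1$ and $F_j(1)=\Delta_T(s_j)$. On $[-1,2]$ we have $|F_j'|\le Cs_j^2\max_{I,J}D_{IJ}(\rho)^2$. The means and variances of the terms of $W_T$ are summable, and by \eqref{eq:gauss} the partial sums have bounded exponential moments near zero. So the series converges in every $L^q$.

\emph{Step 2: For fixed $q\ge1$, uniformly over good trees,}
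\begin{equation}\label{eq:wick}
\EE_TR_0^q=\EE W_T^q+\tilde O(p^{-1}).
\end{equation}
For $\mathbf z=(z_1,\ldots,z_{2q})\in(\X\times\Y)^q$ put
\[
E(\mathbf z)=\EE_T\prod_{i=1}^q\Gamma_{z_{2i-1}}\Gamma_{z_{2i}}\bar K(\theta_{z_{2i-1}},\theta_{z_{2i}}).
\]
For a pairing $\pi$ of $\{1,\ldots,2q\}$, let $E_\pi(\mathbf z)$ be the same expectation when each pair of indices uses its own independent copy of $(\Gamma,\theta)$. Then
\begin{equation}\label{eq:sums}
\EE_TR_0^q=(p-1)^{-q}\sum_{\mathbf z}E(\mathbf z),\qquad\EE W_T^q=(p-1)^{-q}\sum_{\mathbf z}\sum_\pi E_\pi(\mathbf z).
\end{equation}
To check the second identity, truncate the series for $W_T$ and the series \eqref{eq:svd} in the integrand at the same index. The identity is then Wick's formula. To remove the truncation, note that two variables $\theta_z,\theta_{z'}$ either coincide or have a bounded joint density. So $|E_\pi|$ is bounded by a multiple of an integral over independent variables, each of which occurs in at most two of the $q$ kernels. By the Cauchy-Schwarz inequality, $E_\pi$ is a continuous multilinear function of these kernels in $L^2$.

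Let $r=\lceil\log^2p\rceil$. Join the indices $i,j$ if $\dist(z_i,z_j)\le r$, and call the resulting components \emph{blocks}. The subtree spanned by a block is a union of paths of length at most $r$ between its vertices. Different blocks span disjoint subtrees, since a common vertex would be within distance $r/2$ of both blocks.

By \eqref{eq:doeblin}, we can sample $\theta$ by keeping each edge independently with probability $\rho$ and running independent $K'$-chains on the resulting clusters. Given the kept edges, the law of $\theta$ on a block depends only on the kept edges in its subtree. The blocks are conditionally independent unless a kept path joins two of them, which has probability at most $4q^2\rho^r$. Consequently:
\begin{itemize}
\item[$(*)$] the joint law of $\theta$ on the blocks is the product of their laws, up to a negligible error.
\end{itemize}
Here \emph{negligible} means $O(p^{-j})$ for every $j$, and errors between laws are measured in total variation.

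We compare the two sums in \eqref{eq:sums} term by term. The kernel $\bar K$ is centered in each variable. So $(*)$ shows that $E(\mathbf z)$ is negligible if some block is a singleton. Applied to two vertices, it shows that $E_\pi(\mathbf z)$ is negligible if some pair of $\pi$ is at distance greater than $r$. There are three cases.
\begin{itemize}
\item[1.] Some block is a singleton. Then $E(\mathbf z)$ and all $E_\pi(\mathbf z)$ are negligible.
\item[2.] The blocks form a pairing $\pi_0$. Then $E(\mathbf z)-E_{\pi_0}(\mathbf z)$ is negligible by $(*)$, and so is $E_\pi(\mathbf z)$ for $\pi\ne\pi_0$.
\item[3.] Otherwise there are at most $q-1$ blocks. A good tree has $\tilde O(p^{q-1})$ such tuples. Its degrees are at most $\log^2p$, so each term is $\tilde O(1)$.
\end{itemize}
This proves \eqref{eq:wick}.

\emph{Step 3: In $\QQ$-probability,}
\begin{equation}\label{eq:det}
\sup_{0<s\le\rho}s^{-2}\,|\Delta_T(s)-1|\to0.
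\end{equation}
This statement concerns only the law \eqref{eq:Q}, so we are free to prove it with an auxiliary kernel. Take $A=B=\{-1,1\}^2$ with the uniform measures, and
\[
K_{s,t}(a,b)=1+s\,a_1b_1+t\,a_2b_2,\qquad0\le s,t\le1/4.
\]
The singular values of $K_{s,t}-1$ are $s$ and $t$. Both $\EE_TR_0^q$ and $\EE W_T^q$ are now polynomials in $(s,t)$ whose terms have degree at least $q$.

We claim that \eqref{eq:wick} holds for each fixed coefficient of these polynomials. Consider the expectation of a product of coordinates of $\theta_{z_1},\ldots,\theta_{z_{2q}}$. Expanding the density $\prod K_{s,t}$ writes it as a sum over labellings of the edges by $1$, $s$ or $t$, subject to the condition that each coordinate of each $\theta_z$ occurs an even number of times. By induction from the leaves, there is at most one such labelling, and it uses $s$ and $t$ only in the subtree spanned by the $z_i$. So the expectation is zero or a monomial with coefficient one. If its degree is at most $r$, the edges labelled $s$ or $t$ do not connect different blocks, and the labelling splits into one for each block. Conversely, labellings for the blocks lie on disjoint subtrees and can be superposed. Hence $(*)$ holds exactly, up to terms of degree greater than $r$. The three cases of Step 2 now apply with ``negligible'' meaning ``containing only terms of degree greater than $r$''. In the third case all coefficients are $\tilde O(1)$. Since $r\to\infty$, the claim follows.

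By Lemma~\ref{lem:density}, $\EE_\QQ e^{-R}=1$ for all $s,t\in[0,1/4]$. Since $|R|\le(|s|+|t|)\sum_yv_y$, the left-hand side is analytic near the origin and can be expanded term by term. With \eqref{eq:bq} we obtain the identity of power series
\begin{equation}\label{eq:one}
\sum_{q\ge0}\frac{(-1)^q}{q!\,b_q}\,\EE_\QQ\big[\EE_TR_0^q\big]=1.
\end{equation}
On the other hand, write $\Delta_T(s)^{-1/2}=1+\sum_{i\ge1}\chi_i(T)s^i$. By \eqref{eq:gauss} and independence,
\begin{equation}\label{eq:two}
\sum_{q\ge0}\frac{(-1)^q}{q!}\,\EE W_T^q=\Delta_T(s)^{-1/2}\,\Delta_T(t)^{-1/2}
\end{equation}
as power series. Fix $i\ge1$ and take the coefficient of $s^it^i$, to which only $q\le2i$ contribute. It is zero in \eqref{eq:one} and $\chi_i(T)^2$ in \eqref{eq:two}. On good trees the coefficients involved are $\tilde O(1)$, and $b_q=1+O(p^{-1})$. On the other trees they are bounded by a power of $p$, so these trees can be ignored by Lemma~\ref{lem:volume}. The claim above therefore gives
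\[
\EE_\QQ\,\chi_i(T)^2=\tilde O(p^{-1}).
\]
It follows that each coefficient of $\Delta_T-1$ tends to zero in probability. Apply \eqref{eq:tight} at $\rho'=(1+\rho)/2$. The coefficient of $s^i$ is then bounded in absolute value by $(\rho')^{-i}$ times a tight random variable that does not depend on $i$. This proves \eqref{eq:det}.

\emph{Step 4: Conclusion for Gumbel noise.}\\
We return to the given kernel $K$. Let $H_p\to\infty$ and $\eta>0$ be arbitrary. We claim that
\begin{equation}\label{eq:lower}
\QQ\big(\EE_T[e^{-R}\wedge H_p]<1-\eta\big)\to0.
\end{equation}
Suppose not. By Lemma~\ref{lem:volume}, \eqref{eq:tight} and \eqref{eq:det}, along a subsequence we can choose deterministic good trees $T_p$ such that $\EE_{T_p}[e^{-R}\wedge H_p]<1-\eta$, the numbers $D_{IJ}(\rho)$ are bounded, and the supremum in \eqref{eq:det} tends to zero.

By the properties of $F_j$ in Step 1, there is $\tau_0>0$ such that $F_j\ge1-s_j^2/2$ on $[-\tau_0,1+\tau_0]$, for all $j$ and all large $p$. Since $\sum_js_j^2\le e^{4M}$, the quantity $\EE e^{-\tau W_{T_p}}$ is bounded for $\tau$ in this interval, uniformly in $p$, and the same holds for the partial sums. By uniform integrability,
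\[
\EE e^{-W_{T_p}}=\prod_j\Delta_{T_p}(s_j)^{-1/2}\longrightarrow1.
\]
Along a further subsequence, $W_{T_p}$ converges in law and with all moments to some $W$, and $\EE e^{-W}=1$. The limit has exponential moments near zero, so it is determined by its moments. By \eqref{eq:wick}, $R_0$ given $T_p$ converges in law to $W$. So does $R$, because $\Gamma_\X/(p-1)\to1$ in probability. Hence $\liminf\EE_{T_p}[e^{-R}\wedge H_p]\ge\EE e^{-W}=1$, a contradiction.

By Lemma~\ref{lem:density}, $\PP(T(c)=T)=\QQ(T)\,\EE_Te^{-R}$. So the sum in (i) equals $2\EE_\QQ(1-\EE_Te^{-R})_+$, which tends to zero by \eqref{eq:lower}. Moreover, \eqref{eq:lower} and $\EE_\QQ e^{-R}=1$ give $\EE_\QQ(e^{-R}-H_p)_+\to0$. For any sets $\mathcal A_p$ of values of $(T,\theta,u,v)$,
\[
\EE_\QQ\big[e^{-R}1_{\mathcal A_p}\big]\le H_p\,\QQ(\mathcal A_p)+\EE_\QQ(e^{-R}-H_p)_+.
\]
If $\QQ(\mathcal A_p)\to0$, we let $H_p\to\infty$ slowly enough. This proves (ii), even for events that involve $u$ and $v$.

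\emph{Step 5: General noise.}\\
Adding a constant to the noise, we may assume $h_0=1$. Then $e^{Z_{xy}}$ has density $1+O(t^\delta)$ as $t\downarrow0$. Let $Z^\circ$ be Gumbel noise and set $t_p=p^{-1}\log^7p$. The squared Hellinger distance between the laws of $e^{Z_{xy}}\wedge t_p$ and $e^{Z^\circ_{xy}}\wedge t_p$ is $O(t_p^{1+2\delta})$. This quantity is subadditive over independent coordinates, and $nm\,t_p^{1+2\delta}\to0$ because $\delta>1/2$. So we can couple $Z$ and $Z^\circ$, independently of $\theta$, such that with probability $1-o(1)$
\begin{equation}\label{eq:couple}
e^{Z_{xy}}\wedge t_p=e^{Z^\circ_{xy}}\wedge t_p\qquad\text{for all }x,y.
\end{equation}

Let $(T,u,v)$ be the tree and the exponentiated potentials for $Z^\circ$. Then $e^{Z^\circ_{xy}}\ge K(\theta_x,\theta_y)u_xv_y$ for all $x,y$, with equality on $T$. Under $\QQ$, with probability $1-o(1)$, the tree is good, all $\Gamma_z$ are at most $\log^3p$, and $\Gamma_\X\ge p/2$. For large $p$ this implies $K(\theta_x,\theta_y)u_xv_y<t_p$ for all $x,y$. By Step 4, the latter holds with probability $1-o(1)$ in the Gumbel model as well. Together with \eqref{eq:couple}, it gives $e^{Z_{xy}}\ge K(\theta_x,\theta_y)u_xv_y$, with equality on $T$. So $T$ is dual feasible for the noise $Z$ too. The two models thus have the same $(T,\theta)$ with probability $1-o(1)$, and (i) and (ii) follow.
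\end{proof}

\begin{remark}
The cost remains visible in the positions of the points on the graph. For measurable $\Phi:A\times B\to[-1,1]$,
\[
\sum_{x,y}\gamma^*(x,y)\,\Phi(\theta_x,\theta_y)=\int\Phi\,d\gamma^\eps+O_\PP(p^{-1/2}).
\]
Indeed, under $\QQ$ every edge has law $\gamma^\eps$ and carries mass at most $1/n$. By \eqref{eq:doeblin}, the values of $\Phi$ on edges at $x$ and $x'$ have covariance $O(\rho^{\dist(x,x')})$. So the conditional variance of the sum is at most $CD_{\X\X}(\rho)/p$. We conclude by \eqref{eq:tight} and Theorem~\ref{thm:univ}-(ii).
\hfill$\diamond$
\end{remark}

\section{Connectivity and Shape of the Graph.}\label{sec:conn}
By Theorem~\ref{thm:univ}-(i) and Lemma~\ref{lem:walk}, limit theorems for $G$ reduce to statements about the walk of a uniform ordering $\sigma$. Both proofs below take place in that model.

\subsection{Uniqueness.}
Recall that $g=\gcd(n,m)$, that $\lambda$ is defined in \eqref{eq:lambda}, and that $N-1$ is the dimension of the set of dual optimizers.

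\begin{theorem}\label{thm:threshold}
Assume (A1)--(A3). Then:
\begin{itemize}
\item[(i)] the dual optimizer is unique with probability $e^{-\lambda}+o(1)$;
\item[(ii)] if $\lambda\to\lambda_0\in(0,\infty)$, then $N-1$ converges in law to a Poisson variable with mean $\lambda_0$;
\item[(iii)] if $\lambda\to\infty$ and $g=o(n)$, then $N/\lambda\to1$ in probability.
\end{itemize}
\end{theorem}

\begin{proof}
Here $N$ is the number of arches of $S$. Set $\ell=p/g$ and $\Lambda=\lambda/\zeta(3/2)$, so that $\Lambda$ is of order $g/\sqrt\ell$. An interval of steps with sum zero has length $k\ell$ for some $k\in\{1,\ldots,g\}$, which we call its \emph{order}. Let $\omega_k$ be the probability that the free walk vanishes at time $k\ell$. By Stirling's formula,
\begin{equation}\label{eq:stirling}
\omega_k=\frac{\Lambda}{g\sqrt k}\,e^{O(1/(k\ell))},\qquad k\ge1.
\end{equation}
Fix disjoint cyclic intervals of lengths $k_1\ell,\ldots,k_j\ell$. They all have sum zero with probability
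\begin{equation}\label{eq:balanced}
\omega_{k_1}\cdots\omega_{k_j}\,\omega_{g-k_1-\cdots-k_j}/\omega_g.
\end{equation}
Given this event, the arrangements of their steps are independent and uniform.

\emph{Step 1: First moments.}\\
Let $N_k$ be the number of arches of order $k$. At most one rotation of a sequence with sum zero is an arch. Hence $N_g\le1$, and for $k<g$,
\begin{equation}\label{eq:first}
\EE N_k\le\frac gk\,\frac{\omega_k\omega_{g-k}}{\omega_g}\le C\Lambda k^{-3/2}(1-k/g)^{-1/2}.
\end{equation}
Summing separately over $k\le g/2$ and $k>g/2$, we get for $J\ge1$
\begin{equation}\label{eq:tail}
\PP(N>1)\le\sum_{k<g}\EE N_k\le C\Lambda,\qquad\sum_{J<k<g}\EE N_k\le C\Lambda J^{-1/2}.
\end{equation}
Let $q_k$ be the probability of exactly one arch in the model with sizes $kn/g$ and $km/g$. Then $q_1=1$, and the first bound in \eqref{eq:tail} gives $1-q_k\le Ck/\sqrt\ell$.

\emph{Step 2: Factorial moments.}\\
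Two arches are nested or have no step in common. Call an arch \emph{simple} if it contains no other arch. Simple arches are then disjoint. A periodic walk has exactly one arch if and only if one rotation of its period is a simple arch, since no arch has a time of the global minimum in its interior. So a uniform arrangement of order $k$ is a simple arch with probability $q_k/(k\ell)$.

Fix $J$, let $N_J^*$ be the number of simple arches of order at most $J$, and suppose $g\to\infty$. There are $(1+O(1/g))p^j$ ways to place $j$ labelled disjoint intervals of given orders at most $J$ on the circle. By \eqref{eq:stirling} and \eqref{eq:balanced},
\begin{equation}\label{eq:factorial}
\EE\big[N^*_J(N^*_J-1)\cdots(N^*_J-j+1)\big]=(1+o(1))\Big(\sum_{k\le J}\frac{g\,\omega_kq_k}k\Big)^j.
\end{equation}
If also $\ell\to\infty$, the sum on the right is $(1+o(1))\Lambda\sum_{k\le J}k^{-3/2}$. In that case, comparison with the first inequality in \eqref{eq:first} and with \eqref{eq:tail} gives
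\begin{equation}\label{eq:rest}
\EE\Big[\sum_{k<g}N_k-N_J^*\Big]\le\Lambda\big(o(1)+CJ^{-1/2}\big).
\end{equation}

\emph{Step 3: Conclusion.}\\
In (ii), both $g$ and $\ell$ tend to infinity. By \eqref{eq:factorial}, $N_J^*$ converges in law to a Poisson variable, whose mean tends to $\lambda_0$ as $J\to\infty$. It remains to control $N_g$. The times of the global minimum cut the circle into arches. So if $N_g=0$, there is an arch of order strictly between $J$ and $g$, or there are at least $g/J$ arches of order at most $J$. By \eqref{eq:tail}, this has probability at most $CJ^{-1/2}+o(1)$. With \eqref{eq:rest} we get $\limsup\PP(N-1\ne N^*_J)\le CJ^{-1/2}$, which proves (ii).

If $\lambda\to\infty$, then $g\to\infty$ and $g\omega_1\to\infty$. By \eqref{eq:factorial} and Chebyshev's inequality, $\EE N_J^*\to\infty$ and $N_J^*/\EE N_J^*\to1$ in probability. Thus $\PP(N=1)\to0$. If in addition $g=o(n)$, then $\ell\to\infty$, and (iii) follows from \eqref{eq:rest} by letting $J\to\infty$.

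Finally, if $\lambda\to0$, then $\PP(N=1)\to1$ by \eqref{eq:tail}. Every subsequence has a further subsequence along which $\lambda$ converges in $[0,\infty]$, so (i) follows from Proposition~\ref{prop:dim}.
\end{proof}

\begin{example}\label{ex:line}
Let $\alpha=\beta$ be uniform on $[0,1]$ and $c_0(a,b)=(a-b)^2$. Without noise, the optimal coupling is monotone and $G$ has exactly $g$ components. For $n=k^3$ and $m=k^3+k$ we have $g=k$, so the set of dual optimizers has dimension $k-1$. Now add logistic noise of any fixed intensity $\eps>0$. As $k\to\infty$, the dimension converges in law to a Poisson variable with mean $\zeta(3/2)/\sqrt\pi$. The probability of uniqueness tends to $e^{-\zeta(3/2)/\sqrt\pi}\approx0.229$.
\hfill$\diamond$
\end{example}

\subsection{Scaling Limit.}
For a continuous $e:[0,1]\to[0,\infty)$ that vanishes at the endpoints, let $\mathcal T_e$ be the metric space obtained from the pseudometric $e(s)+e(t)-2\min_{[s,t]}e$, $s\le t$. The map $e\mapsto\mathcal T_e$ is continuous from the uniform to the Gromov-Hausdorff topology \cite[Section 2]{LG}. For the standard Brownian excursion $\mathbf e$, the space $\mathcal T_{\mathbf e}$ is the continuum random tree of Aldous \cite{Aldous93}, up to a factor of two in the metric. We compare distances with the walk by using the random order of the children, in the spirit of \cite{BM}.

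\begin{theorem}\label{thm:crt}
Assume (A1)--(A3) and $g=o(n^{1/3})$. Then $G$ is a tree with probability tending to one. Its vertex set, with the graph distance multiplied by $\frac14\sqrt{(n+m)/(nm)}$, converges in law to $\mathcal T_{\mathbf e}$ in the Gromov-Hausdorff topology.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:threshold}, $G=T(c)$ with probability tending to one, so it suffices to treat $T$ under $\QQ$. By the invariance principle for sampling without replacement \cite[Theorem 24.1]{Bill}, the linear interpolation of $i/p\mapsto\sqrt{nm/p}\,S'_i$ converges in law to a Brownian bridge. Rotate $\sigma$ to start at the minimum of $S'$. The bridge has a unique minimum, and rotating it there gives $\mathbf e$ \cite{Vervaat}. So the rescaled rotated walk converges in law to $\mathbf e$. It remains to show that
\begin{equation}\label{eq:dist}
\max_{1\le i\le j\le p}\Big|\frac p{4nm}\dist(z_i,z_j)-\Big(S'_i+S'_j-2\min_{i\le t\le j}S'_t\Big)\Big|=o_\PP(p^{-1/2}).
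\end{equation}

By Lemma~\ref{lem:walk}-(i), the rotated ordering is $\sigma(x_0)\sigma(y_0)$. Given $T$ and the root edge, the orders of the children are independent and uniform. Put $\lev(z_i)=\min(S'_{i-1},S'_i)$, so that $\lev(x_0)=\lev(y_0)=0$. If $z'$ is a child of $z$, the definition of the words gives
\[
\lev(z')-\lev(z)=\fl(z)+\sum_{z''}\fl(z'').
\]
The sum runs over the siblings after $z'$ if $z\in\X$, and over those before $z'$ if $z\in\Y$. This increment lies in $[0,|w'(z)|]$. Each sibling occurs with probability $1/2$, and the flows at $z$ add up to $|w'(z)|$. So the conditional mean of the increment is
\[
\tfrac12\big(|w'(z)|+\fl(z)-\fl(z')\big).
\]

Let $z$ be at depth $r$ below $x_0$ or $y_0$. Along its ancestral line the increments are conditionally independent, the flow terms telescope, and the vertices alternate between $\X$ and $\Y$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$,
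\[
\Big|\lev(z)-\frac{rp}{4nm}\Big|\le\frac{C+\sqrt r\log p}p\qquad\text{for all }z.
\]
Since $\max S'=O_\PP(p^{-1/2})$, the maximal depth is $O_\PP(\sqrt p)$. The right-hand side is then uniformly $o_\PP(p^{-1/2})$.

If $z_i$ and $z_j$ have a last common ancestor $z$, both lie in the word $\sigma(z)$, on which $S'\ge\lev(z)$. At the position of $z$, and at the boundaries between the words of its children, we have $S'\le\lev(z)+|w'(z)|$. Thus $\min_{i\le t\le j}S'_t=\lev(z)+O(1/p)$. If instead they lie on different sides of the root edge, this minimum is $O(1/p)$. In both cases \eqref{eq:dist} follows by expressing the distance through depths.
\end{proof}

\begin{remark}
Some noise is needed for these results. In Example~\ref{ex:line} with $\eps=0$ and $m=n+1$, the graph is a path, whose diameter is of order $n$ rather than $\sqrt n$. Our proof does not cover Gaussian or uniform noise, which violate (A2), and it does not quantify how fast $\eps$ may tend to zero for a fixed $c_0$.
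\hfill$\diamond$
\end{remark}

\section{Stackelberg-Cournot-Nash Equilibria.}\label{sec:game}
We conclude with the game of \cite[Section 5]{AN}, for unrestricted prices. A continuum of agents, with types distributed according to the uniform measure $\mu$ on $\X$, chooses actions in $\Y$. A principal sets prices $k\in\RR^\Y$. If the actions are distributed according to $\tilde\nu$, an agent of type $x$ who chooses $y$ pays
\[
c(x,y)+k(y)+I_y(\tilde\nu),
\]
where $I$ is a given real-valued interaction cost. A probability measure $\gamma$ with marginals $\mu$ and $\tilde\nu$ is a \emph{Cournot-Nash equilibrium} for $k$ if it charges only pairs $(x,y)$ in which $y$ minimizes this expression. A \emph{Stackelberg-Cournot-Nash equilibrium} is a pair $(\gamma,k)$ of this kind that minimizes the loss of the principal. We assume that the loss depends only on $\tilde\nu$ and that its unique minimizer is the uniform measure $\nu$. The loss $\sum_y\tilde\nu(y)^2$ in the vacation example of \cite{AN} is of this form.

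\begin{corollary}
In this game, let $c$ satisfy (A1)--(A3). Then the Stackelberg-Cournot-Nash equilibrium is unique, up to adding a constant to all prices, with probability $e^{-\lambda}+o(1)$.
\end{corollary}

\begin{proof}
Given $k$, set $\psi(y)=-k(y)-I_y(\nu)$ and $\varphi(x)=\min_y(c(x,y)-\psi(y))$. A coupling of $\mu$ and $\nu$ is a Cournot-Nash equilibrium for $k$ if and only if it is complementary to $(\varphi,\psi)$, that is, if and only if both are optimal. Every dual optimizer arises from some $k$ in this way, so the principal can attain $\nu$. Hence the equilibria are exactly the pairs $(\gamma^*,-\psi-I(\nu))$, where $(\varphi,\psi)$ is a dual optimizer. The claim follows from Theorem~\ref{thm:threshold}-(i).
\end{proof}

\begin{thebibliography}{99}
\bibitem{AN} B. Acciaio and B. A. Neumann. Characterization of transport optimizers via graphs and applications to Stackelberg-Cournot-Nash equilibria. arXiv:2306.03843, 2023.
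\bibitem{Aldous93} D. Aldous. The continuum random tree III. \emph{Ann. Probab.} 21:248--289, 1993.
\bibitem{Aldous01} D. Aldous. The $\zeta(2)$ limit in the random assignment problem. \emph{Random Structures Algorithms} 18:381--418, 2001.
\bibitem{Bill} P. Billingsley. \emph{Convergence of Probability Measures}. Wiley, 1968.
\bibitem{BM} N. Broutin and J.-F. Marckert. Asymptotics of trees with a prescribed degree sequence and applications. \emph{Random Structures Algorithms} 44:290--316, 2014.
\bibitem{CSS} S. Caracciolo, G. Sicuro and A. Sportiello. Spanning trees in the Assignment Problem: two theorems and two conjectures. arXiv:2608.22308, 2026.
\bibitem{DFM} M. E. Dyer, A. M. Frieze and C. J. H. McDiarmid. On linear programs with random costs. \emph{Math. Programming} 35:3--16, 1986.
\bibitem{Ford} W. Ford. Quantitative uniqueness of Kantorovich potentials. arXiv:2603.29595, 2026.
\bibitem{GT} A. J. Goldman and A. W. Tucker. Theory of linear programming. In \emph{Linear Inequalities and Related Systems}, pages 53--97. Princeton University Press, 1956.
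\bibitem{HLP} Z. Harchaoui, L. Liu and S. Pal. Asymptotics of discrete Schr\"odinger bridges via chaos decomposition. \emph{Bernoulli} 30, 2024.
\bibitem{Koch} Yu. Kochetkov. Enumeration of one class of plane weighted trees. arXiv:1310.6208, 2013.
\bibitem{LG} J.-F. Le Gall. Random trees and applications. \emph{Probab. Surv.} 2:245--311, 2005.
\bibitem{LS} S. Lu and Y. Song. Enumeration of weighted plane trees by a permutation model. arXiv:2601.07544, 2026.
\bibitem{Mena} G. Mena, D. Belanger, S. Linderman and J. Snoek. Learning latent permutations with Gumbel-Sinkhorn networks. arXiv:1802.08665, 2018.
\bibitem{Mordant} G. Mordant. A central limit theorem for the random assignment problem. arXiv:2608.05123, 2026.
\bibitem{NW} M. Nutz and J. Wiesel. Entropic optimal transport: convergence of potentials. \emph{Probab. Theory Related Fields} 184:401--424, 2022.
\bibitem{SHM} T. Staudt, S. Hundrieser and A. Munk. On the uniqueness of Kantorovich potentials. arXiv:2201.08316, 2022.
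\bibitem{Vervaat} W. Vervaat. A relation between Brownian bridge and Brownian excursion. \emph{Ann. Probab.} 7:143--149, 1979.
\end{thebibliography}

\end{document}
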